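# A SHORT PROOF OF THE CONTEXTUAL COMMITMENT BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contextual Commitment (CoCom) is a masked diffusion decoder that commits some predictions and passes the others forward as revisable context. Its main theorem bounds the total correlation of the committed variables together with an independently sampled subset of the pending ones, using only their marginals on a finite vocabulary. The theorem also shows that the bound is continuous and nondecreasing in the retention probability, and identifies its endpoint values. The original proof differentiates an average over subsets twice to establish convexity, then couples random subsets to establish monotonicity. We prove the full theorem without either step. One chain-rule expansion gives both branches of the bound, one two-sided inequality handles the marginals, and a factorization makes monotonicity immediate. Only basic properties of Shannon entropy are assumed. The same expansion gives upper bounds when the retention events are dependent or have unequal probabilities, provided they are independent of the tokens.

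## 1 INTRODUCTION

A masked diffusion language model returns one distribution for each unresolved position. These marginals do not determine the dependence among positions, so a decoder that relies on them can only bound it. CoCom (Anonymous, 2026) bounds the dependence of an observation that keeps every committed variable and keeps each pending variable with probability $\alpha$. Theorem 3.3 of that paper shows that the bound holds for every joint law with the given marginals. It also supplies the continuity, monotonicity and endpoint values on which the decoder's search for $\alpha$ relies.

The bound is the minimum of an endpoint bound and an extension bound, and the original proof treats them by different methods. For the first, it proves that the cost is convex in $\alpha$ by expressing its second derivative through conditional mutual information. For the second, it computes the expected maximum of entropy increments over a random subset. Monotonicity then takes a further argument, with an auxiliary set function and a coupling across retention probabilities.

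A small case suggests a shorter route. Take one deterministic committed token and two pending fair bits. Measured in bits, the extension bound is $2\alpha-[\alpha+\alpha(1-\alpha)]$, a difference of two increasing functions. Charging each correction to its own position turns it into $\alpha[(1-1)+(1-(1-\alpha))]$, a product of nonnegative nondecreasing factors. This regrouping works for all marginals.

Convexity can be avoided as well. We expand the entropy of a fixed retained set by the chain rule. Conditioning each term on more variables leads to the endpoint bound, and keeping only the first pending term leads to the extension bound.

This note makes three contributions.

- We give a self-contained proof of every assertion of the CoCom theorem under its original hypotheses. The proof uses no derivatives, no convexity of the cost, and no coupling of retained sets.
- We extend both upper bounds to any distribution of the retained set that is independent of the tokens.
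- We show by example that a tempting further shortcut fails. Averaging the marginal-based bounds of the individual retained sets does not give the endpoint bound.

## 2 Related Work

**Dependence bounds in parallel decoding.** EB-Sampler chooses its batch using the sum of the marginal entropies minus their maximum (Ben-Hamu et al., 2025). Asadov et al. (2026) study how well this bound predicts total correlation in trained models. CoCom subtracts the entropy of the majorization meet instead and accounts for randomly retained positions (Anonymous, 2026). The theorem proved here is theirs, as is the use of the first retained position. Their proof is the only earlier one we know.

**Entropy of random subsets.** The entropy inequality behind the endpoint bound is a conditional form of Shearer's lemma (Chung et al., 1986). We prove it by the chain-rule argument of Llewellyn and Radhakrishnan, presented in Galvin (2014, Section 2.8). Its version for unequal probabilities is the lower bound given by the Lovász extension of a submodular function (Lovász, 1983; Dughmi, 2009). We observe that this classical argument replaces the convexity step and that its starting identity also gives the extension bound.

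**Majorization and entropy.** Cicalese & Vaccaro (2002) proved that entropy is subadditive and supermodular on the majorization lattice. The entropy of the meet is a lower bound for the entropy of every coupling (Cicalese et al., 2019; Li, 2021). This lower bound and subadditivity both follow by comparing a joint law with its marginals, as in Anonymous (2026) and, for subadditivity, Yadav & Shkel (2026). Lemma 3.2 combines these known facts so that the comparison is made once. Its proof includes the classical derivation of Schur concavity from Gibbs' inequality and summation by parts (see Ho & Verdú, 2010). None of these results is assumed below.

## 3 The Dependence Bound

We first bound the average entropy of the retained variables by nonnegative combinations of joint entropies. We then replace each joint entropy by a quantity computed from the marginals. Appendix A contains the complete proofs.

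### 3.1 Marginals and retained positions

Let $M$ be a finite set of positions, with distributions $(p_i)_{i\in M}$ on a finite vocabulary. Let $X\sim Q$, where $Q$ belongs to the family $\Gamma(p_M)$ of joint laws with these marginals. Write $H_i=H(p_i)$, using natural logarithms. The total correlation (Watanabe, 1960) of $S\subseteq M$ is

$$\mathrm{TC}_Q(X_S)=\sum_{i\in S}H_i-H(X_S).$$

Fix a nonempty committed set $C\subseteq M$, and label the pending positions $P=M\setminus C$ as $[m]=\{1,\dots,m\}$. The random set $R\subseteq P$ contains each pending position with probability $\alpha$, independently of the other positions and of $X$. The cost to be bounded is

$$F_Q(C,\alpha)=\mathbb E_R\,\mathrm{TC}_Q(X_{C\cup R}).\tag{1}$$

Entropies inside $\mathbb E_R$ are computed with $R$ held fixed. We use the conventions $[0]=\varnothing$ and $0^0=1$.

### 3.2 Entropy of the retained variables

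The set $R$ is empty with probability $w_0$ and has least element $r$ with probability $w_r$, where

$$w_0=(1-\alpha)^m,\qquad w_r=\alpha(1-\alpha)^{r-1}\quad(1\le r\le m).$$

These weights sum to one.

**Proposition 3.1** (Two bounds from one expansion). *For every $Q\in\Gamma(p_M)$, every $\alpha\in[0,1]$ and every labeling of $P$,*

$$\mathbb E_R H(X_{C\cup R})\ \ge\ (1-\alpha)H(X_C)+\alpha H(X_M),\tag{2}$$

$$\mathbb E_R H(X_{C\cup R})\ \ge\ w_0H(X_C)+\sum_{r=1}^m w_rH(X_{C\cup\{r\}}).\tag{3}$$

All coefficients on the right are nonnegative, so any lower bounds on the joint entropies may be substituted.

### 3.3 A bound from the marginals

For a finite-valued random variable $Y$ and an integer $k\ge0$, let $A_Y(k)$ be the largest probability of a set of at most $k$ values of $Y$. The increments of $A_Y$ are the masses of $Y$ in nonincreasing order, so $A_Y$ is nondecreasing and concave. For nonempty $S\subseteq M$, define

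$$A_S(k)=\min_{i\in S}A_{X_i}(k),\qquad \mu_S(k)=A_S(k)-A_S(k-1)\quad(k\ge1).$$

A minimum of nondecreasing concave sequences is nondecreasing and concave, and $A_S$ rises from $0$ to $1$. Hence $\mu_S$ is a nonincreasing probability vector, and a variable $Z\sim\mu_S$ satisfies $A_Z=A_S$. This vector is the majorization meet of the marginals in $S$. For the empty set we take $A_\varnothing(k)=\min\{k,1\}$, so that $\mu_\varnothing$ is a point mass. Put

$$h_S=H(\mu_S),\qquad B(S)=\sum_{i\in S}H_i-h_S,\qquad \Delta_r=h_{C\cup\{r\}}-h_C.$$

The next lemma contains everything we need about the meet.

**Lemma 3.2** (Two-sided bound for the meet). *For every $Q\in\Gamma(p_M)$ and all $S,T\subseteq M$,*

$$h_S\ \le\ h_{S\cup T}\ \le\ h_S+H(X_T).\tag{4}$$

*In particular, $S=\varnothing$ gives $h_T\le H(X_T)$.*

The endpoint and extension bounds are

$$B_{\mathrm{end}}(C,\alpha)=(1-\alpha)B(C)+\alpha B(M),$$

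$$B_{\mathrm{ext}}(C,\alpha)=B(C)+\alpha\sum_{r=1}^mH_r-\sum_{r=1}^m\alpha(1-\alpha)^{r-1}\Delta_r.$$

CoCom labels the pending positions so that $\Delta_1\ge\dots\ge\Delta_m$. With that labeling, the following statement is Theorem 3.3 of Anonymous (2026).

**Theorem 3.3** (The CoCom bound). *In the setting of Section 3.1, fix any labeling of $P$. For every $Q\in\Gamma(p_M)$ and every $\alpha\in[0,1]$,*

$$F_Q(C,\alpha)\ \le\ \mathcal B(C,\alpha):=\min\{B_{\mathrm{end}}(C,\alpha),\,B_{\mathrm{ext}}(C,\alpha)\}.$$

*Moreover, $\alpha\mapsto\mathcal B(C,\alpha)$ is continuous and nondecreasing. It equals $B(C)$ at $\alpha=0$ and $B(M)$ at $\alpha=1$.*

*Proof sketch.* Substituting $h_T$ for each $H(X_T)$ on the right of (2) and (3) gives the two upper bounds. Factoring out $\alpha$ gives

$$\mathcal B(C,\alpha)=B(C)+\alpha\,\min\Big\{B(M)-B(C),\ \sum_{r=1}^m\big[H_r-(1-\alpha)^{r-1}\Delta_r\big]\Big\}.\tag{5}$$

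By Lemma 3.2, both entries of the minimum are nonnegative and nondecreasing in $\alpha$. Appendix A.3 gives the details and the endpoint values. □

### 3.4 Other retention rules

The proof of Proposition 3.1 works with one retained set at a time and averages only at the end. The law of that set can therefore be changed.

**Corollary 3.4** (Arbitrary retention). *Fix a labeling of $P$ and a law $Q\in\Gamma(p_M)$. Let $R$ be any random subset of $P$ that is independent of $X$. Put $a_r=\Pr(r\in R)$, and let $v_r$ be the probability that $r$ is the least element of $R$. Then*

$$\mathbb E_R\,\mathrm{TC}_Q(X_{C\cup R})\le B(C)+\sum_{r=1}^m(a_rH_r-v_r\Delta_r).\tag{6}$$

*If the labeling satisfies $a_1\ge\dots\ge a_m$, then, with $a_0=1$ and $a_{m+1}=0$,*

$$\mathbb E_R\,\mathrm{TC}_Q(X_{C\cup R})\le\sum_{r=0}^m(a_r-a_{r+1})\,B(C\cup[r]).\tag{7}$$

When $a_1=\dots=a_m=\alpha$, the right side of (7) is $B_{\mathrm{end}}(C,\alpha)$. The endpoint bound thus holds under any dependence among the retention events.

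**Scope and limitations.** Like the original theorem, these results concern the cost (1) and its analogues, and make no claim about later model predictions. Convexity of $F_Q(C,\cdot)$ is a separate result of Anonymous (2026), which we neither use nor reprove.

## 4 Comparison with the Original Proof

### 4.1 Steps removed

Table 1 lists what each proof needs. It omits the parts of the original appendix that the theorem does not depend on.

Table 1: Ingredients of the two proofs.

| Assertion | Anonymous (2026) | This note |
|---|---|---|
| Endpoint bound | Differentiate in separate retention probabilities, identify the second derivative with conditional mutual informations, and apply convexity | Add conditioning in a chain-rule expansion |
| Extension bound | Bound by the largest retained increment, sort, and compute its expectation | Keep the first pending term of the same expansion |
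| Monotonicity | Introduce a set function, prove it monotone, and couple the retained sets | Factor out $\alpha$ |
| Facts about the meet | Compare the meet separately with a joint law and a product law, quoting Schur concavity | Prove the single inequality (4), including Schur concavity |

The main savings are in the first and third rows, where an intermediate result disappears altogether. The other two rows condense arguments already present in the original.

### 4.2 A shortcut that fails

One might apply $\mathrm{TC}_Q(X_S)\le B(S)$ first and then bound $\mathbb E_RB(C\cup R)$, with no further reference to $Q$. This average can exceed the endpoint bound.

Take one committed marginal $(\tfrac23,\tfrac13,0)$ and pending marginals $p_1=(\tfrac12,\tfrac12,0)$ and $p_2=(\tfrac23,\tfrac16,\tfrac16)$. Then $\mu_{C\cup\{r\}}=p_r$ for $r=1,2$, and $\mu_M=(\tfrac12,\tfrac13,\tfrac16)$. Consequently

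$$h_{C\cup\{2\}}-h_C=\tfrac13\log2,\qquad h_M-h_{C\cup\{1\}}=\tfrac12\log3-\tfrac13\log2.$$

Summing over the four retained sets gives, for $0<\alpha<1$,

$$\begin{aligned}\mathbb E_RB(C\cup R)-B_{\mathrm{end}}(C,\alpha)&=\alpha(1-\alpha)\big(h_C+h_M-h_{C\cup\{1\}}-h_{C\cup\{2\}}\big)\\&=\frac{\alpha(1-\alpha)}6\log\frac{27}{16}>0.\end{aligned}$$

For this reason we apply Proposition 3.1 to true entropies and bring in the meet afterwards.

## 5 Conclusion and Future Work

The CoCom theorem follows from a chain-rule expansion, a two-sided bound for the meet, and a factorization. The expansion also gives bounds for position-dependent retention probabilities. We have not tested whether a decoder benefits from that freedom.

## AI USE STATEMENT

An AI system developed the proofs and wrote this note. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Section 3 states all definitions and hypotheses. Appendices A.1–A.3 prove Theorem 3.3, and Appendix A.4 proves Corollary 3.4. No argument relies on numerical computation.

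## A Complete Proofs

We assume three facts about finite-valued random variables (Cover & Thomas, 2006, Chapter 2):

- The chain rule, $H(Y,Z)=H(Z)+H(Y\mid Z)$.
- The inequalities $0\le H(Y\mid Z,W)\le H(Y\mid Z)$. With the chain rule, these give $H(Y,Z)\le H(Y)+H(Z)$.
- Gibbs' inequality, $H(y)\le\sum_k y_k\log(1/z_k)$, for probability vectors $y$ and $z$ with every $z_k>0$.

### A.1 The chain-rule expansion

*Proof of Proposition 3.1.* For each fixed $R\subseteq P$, the chain rule gives

$$H(X_{C\cup R})=H(X_C)+\sum_{r\in R}H\big(X_r\mid X_C,X_{R\cap[r-1]}\big).$$

Keeping only the first term of the sum leaves $H(X_{C\cup\{\min R\}})$, or $H(X_C)$ if $R$ is empty. Averaging this lower bound proves (3).

Conditioning each term on all earlier pending positions gives instead

$$H(X_{C\cup R})\ge H(X_C)+\sum_{r\in R}H\big(X_r\mid X_C,X_{[r-1]}\big).\tag{8}$$

Each of the $m$ possible summands is present with probability $\alpha$, and together they add up to $H(X_M)-H(X_C)$. Averaging proves (2). □

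### A.2 The meet

*Proof of Lemma 3.2.* We first show that, for finite-valued $Y$ and $Z$,

$$A_Y\ge A_Z\quad\Longrightarrow\quad H(Y)\le H(Z).\tag{9}$$

Let $z_1\ge\dots\ge z_n>0$ be the positive masses of $Z$. Since $A_Y(n)\ge A_Z(n)=1$, the masses of $Y$ can be listed as $y_1\ge\dots\ge y_n\ge0$. Gibbs' inequality and summation by parts give

$$H(Z)-H(Y)\ \ge\ \sum_{k=1}^n(y_k-z_k)\log z_k\ =\ \sum_{k=1}^{n-1}\big(A_Y(k)-A_Z(k)\big)\log\frac{z_k}{z_{k+1}}\ \ge\ 0.$$

Now take $Z\sim\mu_S$ independent of $X$. A set of $k$ tuples has at most $k$ distinct values in each coordinate. Hence $A_{(Z,X_T)}$ is at most $A_Z=A_S$ and at most $A_{X_i}$ for each $i\in T$, so

$$A_S\ \ge\ A_{S\cup T}\ \ge\ A_{(Z,X_T)}.$$

Applying (9) to both inequalities gives $h_S\le h_{S\cup T}\le H(Z,X_T)=h_S+H(X_T)$. □

### A.3 The main theorem

*Proof of Theorem 3.3.* **Upper bound.** Put $L=\sum_{i\in C}H_i+\alpha\sum_{r=1}^mH_r$. The definitions and the identity $\sum_{r=0}^m w_r=1$ give

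$$\begin{aligned}
F_Q(C,\alpha)&=L-\mathbb E_RH(X_{C\cup R}),\\
B_{\mathrm{end}}(C,\alpha)&=L-\big[(1-\alpha)h_C+\alpha h_M\big],\\
B_{\mathrm{ext}}(C,\alpha)&=L-\Big[w_0h_C+\sum_{r=1}^mw_rh_{C\cup\{r\}}\Big].
\end{aligned}\tag{10}$$

By Proposition 3.1 and the inequality $h_T\le H(X_T)$, each bracket is at most $\mathbb E_RH(X_{C\cup R})$. Thus $F_Q(C,\alpha)\le\mathcal B(C,\alpha)$.

**Continuity and monotonicity.** The definitions can also be written as

$$B_{\mathrm{end}}=B(C)+\alpha\big[B(M)-B(C)\big],\qquad B_{\mathrm{ext}}=B(C)+\alpha\sum_{r=1}^m\big[H_r-(1-\alpha)^{r-1}\Delta_r\big].$$

Apply Lemma 3.2 with $S=C$. The choice $T=\{r\}$ gives $0\le\Delta_r\le H_r$. The choice $T=P$ gives $h_M-h_C\le H(X_P)\le\sum_rH_r$, that is, $B(M)\ge B(C)$. Every bracket in the last display is therefore nonnegative and nondecreasing in $\alpha$ on $[0,1]$. Both bounds are then nondecreasing polynomials on this interval, so their minimum is continuous and nondecreasing.

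**Endpoints.** At $\alpha=0$, both bounds equal $B(C)$. If $m=0$, both are constantly $B(C)=B(M)$. If $m\ge1$ and $\alpha=1$, the brackets in (10) are $h_M$ and $h_{C\cup\{1\}}$. The second is at most the first by Lemma 3.2, so $\mathcal B(C,1)=L-h_M=B(M)$. □

### A.4 Arbitrary retention

*Proof of Corollary 3.4.* The expected sum of the retained marginal entropies is now $L'=\sum_{i\in C}H_i+\sum_ra_rH_r$. Keeping only the first pending term, as in Appendix A.1, and using $h_T\le H(X_T)$ gives

$$\mathbb E_RH(X_{C\cup R})\ge h_C+\sum_{r=1}^mv_r\Delta_r.$$

Subtracting from $L'$ proves (6).

Now suppose $a_1\ge\dots\ge a_m$. Averaging (8) gives

$$\begin{aligned}\mathbb E_RH(X_{C\cup R})&\ge H(X_C)+\sum_{r=1}^ma_r\big[H(X_{C\cup[r]})-H(X_{C\cup[r-1]})\big]\\&=\sum_{r=0}^m(a_r-a_{r+1})H(X_{C\cup[r]})\ \ge\ \sum_{r=0}^m(a_r-a_{r+1})\,h_{C\cup[r]},\end{aligned}$$

where the last step uses $a_r\ge a_{r+1}$. Subtracting from $L'=\sum_{r=0}^m(a_r-a_{r+1})\sum_{i\in C\cup[r]}H_i$ proves (7). □
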